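# Optimal Query Strategies for Evading a Convex Negative Class under Non-Convex $\ell_p$ Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who prefers a few large changes to many small ones can be modeled by an $\ell_p$ cost with $0<p<1$. We ask how many membership queries this adversary needs to find an undetected instance within a factor $1+\epsilon$ of the minimal cost, when the undetected instances form a convex subset of $\mathbb R^D$. For this case Nelson et al. (2010) give neither an algorithm nor a lower bound. We show that for every $p\in(0,1)$ and $\epsilon>0$ the answer is $\beta^D$ up to polynomial factors, where $\beta=1/(1-u)$ and $u\in(0,1)$ solves
$$u^{1/p-1}\bigl(1-(1-p)u\bigr)=\frac{p}{1+\epsilon}.$$
For example, $\beta=\sqrt{1+1/\epsilon}$ when $p=1/2$. The optimal strategy repeatedly minimizes a weighted $\ell_1$ cost whose weights are drawn from a tilted positive stable law. The matching lower bound holds for all adaptive randomized strategies.

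**Keywords:** Query Algorithms, Evasion, Non-Convex Optimization, Stable Distributions

## 1. Introduction

A filter that answers queries can be probed by the people it is meant to stop. A spammer, for instance, can submit variants of a message until one is accepted, and would like that variant to be cheap to produce. In many such settings the main expense lies in touching a feature at all, and changing it further costs progressively less. Within the $\ell_p$ family, these are the costs with $p<1$.

Lowd and Meek (2005) formalized the search for a cheap undetected instance. Nelson et al. (2010) studied it for classifiers with one convex class. For a convex positive class, they gave efficient algorithms when $p\le1$ and exponential lower bounds when $p>1$. For a convex negative class, they gave an efficient algorithm when $p\ge1$. Of the remaining case, a convex negative class with $p<1$, they remark that minimization is generally hard and that their method does not apply.

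Computational hardness does not tell a defender how many queries an attack takes, since the adversary may compute freely between queries. We therefore ask for the exchange rate between queries and cost: *with $N$ queries, how close to the minimal cost can this adversary get?*

We determine this rate, including the base of the exponential. Up to polynomial factors, a factor-2 approximation takes $2^{D/2}$ queries for $p=1/2$ and $2^D$ queries for $p=1/3$. For any superpolynomial but subexponential budget $N$, the best approximation factor is
$$(1+o(1))\;p\,\Bigl(\frac{D}{\ln N}\Bigr)^{1/p-1}.$$

Earlier work is reviewed next, and Section 2 fixes the model. Section 3 gives the algorithm, the lower bound and some special cases. Section 4 treats general separable costs, and Section 5 concludes. The longer proofs are in the appendices.

### 1.1 Related Work

Lee, Sidford and Vempala (2018) minimize a convex cost over a convex set with $\tilde O(D^2)$ membership queries, and Vempala (2026) gives a nearly quadratic lower bound. Applied to the $\ell_1$ cost, their algorithm approximates the $\ell_p$ optimum within $D^{1/p-1}$. We know of no better published guarantee for our problem, and of no superpolynomial query lower bound. We add three things.

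- We prove an unconditional exponential lower bound for every $p<1$ and every fixed $\epsilon$. This supplies the case missing from the assertion of Nelson et al. that only $p=1$ is efficient for both kinds of convexity.
- We match this bound up to polynomial factors at every accuracy.
- We show that polynomially many queries improve the factor $D^{1/p-1}$ by $\Theta((\ln D)^{1/p-1})$, and by no more.

Minimizing an $\ell_p$ cost over an explicit polyhedron is NP-hard (Ge, Jiang and Ye, 2011). Reweighted $\ell_1$ minimization is a standard approach to it (Candès, Wakin and Boyd, 2008; Foucart and Lai, 2009). Those methods compute the weights from the previous iterate, whereas ours are random and independent of the responses. Stable variables are also used to sketch $\ell_p$ norms (Indyk, 2006; Li, 2009).

Hiding one extra point of a convex body is a classical route to oracle lower bounds; see Brieden et al. (2001). Guan et al. (2023) study related coverings of convex $\ell_p$ spheres. The closest result in form is due to Esmer et al. (2022), who find the exact exponential base for approximating the smallest member of a monotone set family given by an oracle. Our geometric problem can also be read as covering the simplex in Rényi divergence of order $1/p$. Tang (2022) treats Kullback–Leibler coverings, with a gap of a factor $\ln D$ in the radius.

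The two measures in our proofs come from the positive stable and Poisson–gamma families, whose duality is described by Letac (2021). Our crossing argument is of the kind used for ballot theorems (Takács, 1967). The ratio of measures in Appendix B is an analogue of the sum of Shtarkov (1987).

## 2. Problem Setup

A fixed classifier splits $\mathbb R^D$ into a positive (detected) class and a negative class $\mathcal X^-$. We assume that $\mathcal X^-$ is convex and otherwise unknown. A membership query reveals the class of any chosen point.

### 2.1 Adversarial Cost

The adversary has a positive target $x^A$ and pays $(\sum_d c_d|x_d-x_d^A|^p)^{1/p}$, where $0<p<1$ and $0<c_d<\infty$. After translating and rescaling the features, $x^A=0$ and the cost is $\|x\|_p$. The *minimal adversarial cost* is $\mathrm{MAC}=\inf_{x\in\mathcal X^-}\|x\|_p$. An *$\epsilon$-IMAC* is a negative instance of cost at most $(1+\epsilon)\,\mathrm{MAC}$. Throughout,
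$$\gamma=1+\epsilon,\qquad s=\frac p{1-p},\qquad t=\frac1{1-p}=s+1=\frac sp .$$

For a weight vector $w\in(0,\infty)^D$, let $V(w)=\sum_d w_d^{-s}$. We call $w$ *admissible* if $V(w)=1$. The reverse Hölder inequality says that the $\ell_p$ cost is the lower envelope of the admissibly weighted $\ell_1$ costs.

**Lemma 1.** *For all $x$ and $w$, we have $\|x\|_p\le V(w)^{1/s}\sum_d w_d|x_d|$. The infimum of $\sum_d w_d|x_d|$ over admissible $w$ is $\|x\|_p$.*

**Proof.** Apply Hölder's inequality with exponents $1/p$ and $1/(1-p)$ to $\sum_d (w_d|x_d|)^p\,w_d^{-p}$. If $x$ has no zero entry, then $w_d=(\|x\|_p/|x_d|)^{1-p}$ is admissible and gives equality. For general $x$, use the weights of the vector $(|x_d|+\eta)_d$ and let $\eta\downarrow0$. ∎

### 2.2 Search Terminology

For $x\ne0$, define
$$\rho(w,x)=\frac{V(w)^{1/s}\sum_d w_d|x_d|}{\|x\|_p}\ \ge 1 .$$
This ratio is unchanged by rescaling $w$ or $x$. We say that $w$ *$\gamma$-captures* $x$ if $\rho(w,x)\le\gamma$. If $w$ captures a cheapest negative instance, then by Lemma 1 any minimizer of $\sum_d w_d|x_d|$ over $\mathcal X^-$ is an $\epsilon$-IMAC.

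The function $u^{1/s}(1-(1-p)u)$ has derivative $u^{1/s-1}(1-u)/s$, so it increases from $0$ to $p$ on $[0,1]$. We can therefore define the *search base*
$$\beta=\beta(\gamma)=\frac1{1-u},\quad\text{where } u\in(0,1)\text{ solves } u^{1/s}\bigl(1-(1-p)u\bigr)=\frac p\gamma. \tag{1}$$

| | $\epsilon=0.1$ | $\epsilon=1$ | $\epsilon=9$ |
|---|---|---|---|
| $p=1/3$ | 5.38 | 2 | 1.243 |
| $p=1/2$ | 3.32 | 1.414 | 1.054 |
| $p=2/3$ | 2.23 | 1.137 | 1.004 |

*Table 1: Values of the search base $\beta$.*

The polynomial factors in our bounds are expressed through
$$\kappa=\frac{2}{p\ln\gamma},\qquad T=T(\gamma)=1+\kappa\bigl(D\ln(1+\kappa)+2\bigr).$$
When $p$ and $\epsilon$ are bounded away from zero, $T=O(D)$. We also set
$$z(\gamma)=(1-p)\Bigl(\frac p\gamma\Bigr)^s,\qquad a_k=\binom{tk}{k}=\frac{\Gamma(1+tk)}{k!\,\Gamma(1+sk)} .$$
Both of our bounds meet these coefficients through the following integral, which is evaluated by substituting for $y^p$:
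$$\frac1{k!\,\Gamma(sk)}\int_0^\infty y^{sk-1}e^{-y^p}\,dy=\frac{\Gamma(tk)}{p\,k!\,\Gamma(sk)}=a_k\qquad(k\ge1). \tag{2}$$

**Lemma 2.** *For $0<p<1$ and $\gamma>1$:*

*(a) $a_k\,z(1)^k\le1$ for all $k$, and $\beta(\gamma)=\sum_{k\ge0}a_k\,z(\gamma)^k$.*

*(b) $\beta(\sqrt\gamma)^D\le(1+\kappa)^D=e^{(T-1)/\kappa-2}$.*

*(c) The number $\gamma_0=\gamma e^{-1/T}$ satisfies $\gamma_0\ge\sqrt\gamma$, $\ T(\gamma_0)\le4T$ and $\beta(\gamma_0)^D\le e\,\beta(\gamma)^D$.*

*(d) For fixed $p$, we have $\ln\beta\sim(p/\gamma)^s$ as $\gamma\to\infty$, and $\beta\sim(2sp\epsilon)^{-1/2}$ as $\epsilon\to0$.*

**Proof.** (a) For $y>0$, expand $(1+y)^{tk}$ by Taylor's theorem to order $k$. Since $tk\ge k$, every term and the remainder are nonnegative. Hence $a_ky^k\le(1+y)^{tk}$, and $y=1/s$ gives the first claim. In particular, $\sum_k a_kz^k$ converges for $|z|<z(1)$.

With $v=(1-p)u$, Eq. (1) reads $v(1-v)^s=z(\gamma)$. Lagrange inversion states that if $v=z\psi(v)$, then for small $z$
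$$\sum_k z^k\,[y^k]\,G(y)\psi(y)^k=\frac{G(v)}{1-z\psi'(v)} .$$
Taking $\psi(y)=(1-y)^{-s}$ and $G(y)=(1-y)^{-1}$ gives $\sum_k a_kz^k=1/(1-tv)=1/(1-u)$. The map $v\mapsto v(1-v)^s$ sends $[0,1-p)$ onto $[0,z(1))$ with positive derivative. Both sides are therefore analytic in $z$ on this interval, and they agree throughout it.

(b) By (a) and $s\ge p$, we have $\beta(\sqrt\gamma)\le(1-\gamma^{-s/2})^{-1}\le(1-e^{-1/\kappa})^{-1}\le1+\kappa$.

(c) We have $\ln\gamma_0=(1-\alpha)\ln\gamma+\alpha\ln\sqrt\gamma$ with $\alpha=p\kappa/T\le1$. So $\gamma_0\ge\sqrt\gamma$. Passing from $\gamma$ to $\gamma_0$ thus at most doubles $\kappa$ and at most quadruples $T$. By (a), $\ln\beta$ is a convex function of $\ln\gamma$. Hence
$$D\ln\beta(\gamma_0)\le D\ln\beta(\gamma)+\alpha D\ln(1+\kappa)\le D\ln\beta(\gamma)+1 .$$

(d) The left side of the equation for $u$ is $(1+o(1))u^{1/s}$ near $u=0$, and $p-(1+o(1))(1-u)^2/(2s)$ near $u=1$. ∎

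### 2.3 Near-Optimal Evasion

The adversary knows a negative instance $x^-$, of cost $C^-$, and a lower bound $C^+>0$ on the MAC. It also knows a radius $r>0$ such that the closed Euclidean ball $B(x^-,r)$ is negative. Nelson et al. assume a negative ball without specifying its center. We center it at $x^-$, as is usual in optimization with membership oracles.

We write $\Lambda=C^-/\min\{r,C^+\}$ for the condition number of the input. Strategies may be adaptive and randomized, and only queries are counted.

## 3. Evasion of a Convex Negative Class

Both bounds come from a game in which the defender hides a cheap instance and the adversary tries to capture it with one weight vector. Theorems 3 and 6 show that the value of this game lies between $\beta^{-D}/(5T)$ and $2T\beta^{-D}$. Theorems 5 and 7 turn these estimates into query bounds.

### 3.1 $\epsilon$-IMAC Search by Stable Reweighting

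Let $\sigma$ be the positive $p$-stable law, defined by $\int e^{-\lambda w}\sigma(dw)=e^{-\lambda^p}$. With independent weights from $\sigma$, the law of $\sum_d w_d|x_d|$ depends on $x$ only through $\|x\|_p$. To account for the normalization $V(w)$, we tilt this law:
$$\nu_\gamma(dw)=\beta(\gamma)^{-1}\exp\bigl(z(\gamma)\,w^{-s}\bigr)\,\sigma(dw). \tag{3}$$
This is a probability measure. Indeed, $w^{-sk}=\Gamma(sk)^{-1}\int_0^\infty y^{sk-1}e^{-yw}dy$, so Eq. (2) gives $\int w^{-sk}\sigma(dw)=k!\,a_k$. Expanding the exponential and using Lemma 2(a) shows that the total mass is 1.

**Theorem 3.** *Let $w_1,\dots,w_D$ be independent with law $\nu_\gamma$. For every $x\neq0$, the vector $w$ $\gamma$-captures $x$ with probability at least $\beta^{-D}/(5T)$.*

Appendix A contains the proof.

To solve the convex subproblems we use Theorem 1 of Lee, Sidford and Vempala (2018). It concerns a convex set $K$ with $B(x_0,r)\subseteq K\subseteq B(x_0,R)$, a convex function $g$, and an accuracy $\eta>0$. Their algorithm makes $O(D^2\ln^{O(1)}(DR/\eta r))$ membership queries. With probability at least a constant $c_0>0$, it finds a point $y$ within distance $\eta$ of a point of $K$ such that $g(y)\le\inf_Kg+\eta(\sup_Kg-\inf_Kg)$. We need the output to lie in $K$.

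**Lemma 4.** *Let $K$ be convex with $B(x^-,r)\subseteq K\subseteq B(x^-,R)$ and $r<R$. Let $g$ be convex and $H$-Lipschitz, and let $0<\xi\le HR$. There is a procedure $\mathrm{Solve}(K,g,\xi)$ that, with probability at least $c_0$, returns $x\in K$ with $g(x)\le\inf_Kg+\xi$. It makes $O(D^2\ln^{O(1)}(2DHR^2/r\xi))$ queries.*

**Proof.** Rescale so that $R=1$, and obtain $y$ as above with $\eta=r\xi/(4H)$. Return $x=(y+\alpha x^-)/(1+\alpha)$, where $\alpha=\eta/r$. If $y'\in K$ and $\|y-y'\|_2\le\eta$, then $x$ is a convex combination of $y'$ and $x^-+(y-y')/\alpha\in B(x^-,r)$. So $x\in K$. Also $\|x-y\|_2\le2\alpha$, which gives $g(x)-\inf_Kg\le2H\eta+2H\alpha\le\xi$. ∎

The search below draws weights, caps them to keep the subproblem well conditioned, and retains the cheapest negative instance found.

> **Algorithm 1: Stable Reweighting Search**
>
> 1. Set $\gamma_0=\gamma e^{-1/T}$, $\ \zeta=1/(3T)$ and $h=(D/p\zeta)^{1/p}$.
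> 2. Set $K=\mathcal X^-\cap B(x^-,2C^-)$ and $x^*=x^-$.
> 3. Repeat $\lceil110\,T\beta^D/c_0\rceil$ times:
>    - Draw $w_1,\dots,w_D$ independently from $\nu_{\gamma_0}$, and rescale $w$ to be admissible.
>    - Let $g(x)=\sum_d\min\{w_d,h\}\,|x_d|$, and set $x=\mathrm{Solve}(K,g,\zeta C^+)$.
>    - **Query** $x$. If it is negative and $\|x\|_p<\|x^*\|_p$, set $x^*=x$.
> 4. **Return** $x^*$.

**Theorem 5.** *For all $D\ge1$, $0<p<1$ and $\epsilon>0$, Algorithm 1 returns an $\epsilon$-IMAC with probability at least $3/4$. Its number of queries is*
$$O\Bigl(\beta^D\cdot TD^2\,\bigl(\ln\Lambda+p^{-1}\ln(3DT/p)\bigr)^{O(1)}\Bigr),$$
*with absolute implied constants.*

This is also proved in Appendix A.

### 3.2 Lower Bound

For Euclidean costs, covering bounds follow from the fact that spherical caps of equal angle have equal area. The $\ell_p$ ball has no rotational symmetry to play this role. Nevertheless, there are measures that give the same mass to every inscribed cross-polytope $\{x:\sum_dw_d|x_d|\le1\}$ with admissible $w$. They charge the lower-dimensional coordinate faces, and so mix instances of different sparsities. These measures yield the defender's strategy.

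**Theorem 6.** *For every $\gamma>1$ there is a random vector $y\ge0$ with $\|y\|_p=1$ such that each fixed $w$ $\gamma$-captures $y$ with probability at most $2T\beta^{-D}$.*

**Theorem 7.** *Consider the input $x^-=4\gamma D^{-1/p}(1,\dots,1)$, $\ r=2\gamma D^{-1/p}$, $\ C^+=1$, for which $\Lambda=\max\{4\gamma,2D^{1/p}\}$. Suppose a randomized algorithm makes at most $N$ queries, and finds an $\epsilon$-IMAC with probability at least $q$ for every closed convex negative class consistent with this input. Then*
$$N+1\ \ge\ \frac{q\,\beta^D}{2T}.$$
*This holds even if the algorithm is promised that $\mathrm{MAC}=1$.*

Both theorems are proved in Appendix B. Together, Theorems 5 and 7 show that for fixed $p$ and $\epsilon$ the query complexity on polynomially conditioned inputs lies between $\Omega(\beta^D/D)$ and $\tilde O(D^3\beta^D)$. They can also be read with the budget fixed.

**Corollary 8.** *Fix $p\in(0,1)$ and $c>1/p$, and let $D^4\le N\le e^{o(D)}$. Let $\gamma^*$ be the infimum of the approximation factors achievable with $N$ queries and success probability $3/4$ on all inputs with $\Lambda\le D^c$. Then, as $D\to\infty$,*
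$$(1-o(1))\,p\Bigl(\frac{D}{\ln(ND)}\Bigr)^{1/p-1}\le\gamma^*\le(1+o(1))\,p\Bigl(\frac{D}{\ln(N/D^3)}\Bigr)^{1/p-1}.$$

**Proof.** Fix $\alpha\in(0,1)$. Both choices of $\gamma$ below tend to infinity, so $T=O(D)$ and Lemma 2(d) applies.

For $\gamma=(1+\alpha)p(D/\ln(N/D^3))^{1/s}$, we get $\beta^D=(N/D^3)^{(1+\alpha)^{-s}+o(1)}$. Since $N/D^3\ge D$, the bound of Theorem 5 is below $N$ for large $D$.

For $\gamma=(1-\alpha)p(D/\ln(ND))^{1/s}$, we get $\beta^D=(ND)^{(1-\alpha)^{-s}+o(1)}$. For large $D$ the input of Theorem 7 has $\Lambda\le D^c$, and that theorem rules out $N$ queries. ∎

### 3.3 Special Cases

**The square-root cost.** For $p=1/2$, Eq. (1) gives $\beta=\sqrt{1+1/\epsilon}$. Here $\sigma$ is the law of $1/(2Z^2)$ for a standard normal $Z$, and the tilt in Eq. (3) only rescales it. The optimal weights are therefore $w_d=1/v_d^2$ for a uniformly random unit vector $v$, whatever the value of $\epsilon$.

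**Fixed dimension.** For fixed $p$ and $D$, Lemma 2(d) shows that the query complexity lies between $\epsilon^{-D/2+1+o(1)}$ and $\epsilon^{-D/2-1-o(1)}$ as $\epsilon\to0$. Nelson et al. call a search efficient only if it is polynomial in $\ln(1/\epsilon)$. That is impossible already for $D=3$.

**Grouped features.** Partition the features into groups $I_1,\dots,I_m$, and let the cost be $(\sum_j\|x_{I_j}\|_1^p)^{1/p}$. Then the query complexity is $\beta^m$ up to polynomial factors, with $T$ computed from $m$.

For the upper bound, apply Lemma 1 and Theorem 3 to the vector of group norms. The objective $\sum_j\min\{w_j,h\}\|x_{I_j}\|_1$ is convex and $Dh$-Lipschitz, so the proof of Theorem 5 is unchanged. For the lower bound, apply Theorem 7 to one feature from each group and let the classifier ignore the others. For fixed $p$ and $\epsilon$, polynomially many queries thus suffice exactly when $m=O(\ln D)$.

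## 4. General Separable Costs

We now consider costs $A(x)=\sum_d\phi(|x_d|)$, where $\phi$ is a concave increasing bijection of $[0,\infty)$, such as $\ln(1+y)$ or $y^p$. In this section the MAC, $C^+$, $C^-$ and $\epsilon$-IMACs refer to $A$. An elementary strategy is to guess how the cost is divided among the features. Theorem 7 implies that, over this whole family, no strategy has a smaller base. Define
$$\zeta=\min\Bigl\{1,\tfrac12\ln\bigl(1+\tfrac{\epsilon}{D+1}\bigr)\Bigr\},\qquad R=2\sqrt D\,\phi^{-1}(C^-),\qquad \xi=\phi^{-1}(\zeta C^+/D),$$
and let $L=\ln(C^-/C^+)+\ln(R/r)+\ln(R/\xi)$.

**Theorem 9.** *For every such $\phi$, an $\epsilon$-IMAC can be found with probability $3/4$ using $(1+1/\epsilon)^D\,\mathrm{poly}(D,1/\epsilon,L)$ queries. Conversely, for each $\epsilon>0$ and $1<b<1+1/\epsilon$, there is a $\phi$ for which $b^D$ queries are necessary for all large $D$, on inputs with $L=O(\ln D)$.*

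**Proof.** Let $\gamma_1=\gamma e^{-2\zeta}>1$ and $K=\mathcal X^-\cap B(x^-,R)$. The set $K$ contains every negative instance of cost at most $C^-$. We try each value $C=C^+e^{j\zeta}$ with $1\le j\le1+\zeta^{-1}\ln(C^-/C^+)$. One of them satisfies $\mathrm{MAC}<C\le e^\zeta\,\mathrm{MAC}$. For that value, fix $y\in K$ with $A(y)\le C$.

Draw $v$ uniformly from the probability simplex. The event that $\phi(|y_d|)\le\gamma_1Cv_d$ for all $d$ is a scaled copy of the simplex. Its probability is
$$\Bigl(1-\frac{A(y)}{\gamma_1C}\Bigr)^{D-1}\ge\Bigl(1-\frac1{\gamma_1}\Bigr)^{D}\ge\Bigl(\frac\epsilon\gamma\cdot\frac D{D+1}\Bigr)^D\ge\frac1e\Bigl(\frac\epsilon\gamma\Bigr)^D .$$
Let $g(x)=\max_d\bigl(|x_d|-\phi^{-1}(\gamma_1Cv_d)\bigr)$, which is convex and 1-Lipschitz. On the event above $g(y)\le0$, so with probability at least $c_0$ the call $\mathrm{Solve}(K,g,\xi)$ returns a negative $x$ with $g(x)\le\xi$. Since $\phi$ is subadditive,
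$$A(x)\le\gamma_1C+\zeta C^+\le\gamma_1e^{2\zeta}\,\mathrm{MAC}=\gamma\,\mathrm{MAC}.$$
Repeating $O((\gamma/\epsilon)^D)$ times for each $C$, and keeping the cheapest output confirmed to be negative, proves the upper bound.

For the converse, take $\phi(y)=y^p$. A factor $\gamma$ for $A$ is a factor $\gamma^{1/p}$ for $\|\cdot\|_p$. The corresponding root of Eq. (1) satisfies $u\ge p^s\gamma^{-t}$, and this lower bound tends to $1/\gamma$ as $p\to0$. Hence $\beta(\gamma^{1/p})>b$ for some fixed $p$. Theorem 7 completes the proof, and its input has $L=O(\ln D)$. ∎

For a particular cost, guessing can be far from optimal. To approximate $\|x\|_{1/2}$ within a factor 2, it has base $2+\sqrt2$, whereas stable reweighting has base $\sqrt2$.

## 5. Conclusions and Future Work

We have determined, up to polynomial factors, the number of queries needed to evade a convex negative class under an $\ell_p$ cost with $p<1$. In the worst case, an adversary can do essentially no better than to solve independent, randomly weighted $\ell_1$ problems. Choosing the weights adaptively saves at most a polynomial factor.

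Our bounds differ by a factor of about $T^2D^2$, so the exact polynomial factor remains open. The hard classifiers are also built for the purpose, and we do not know the query complexity for restricted families such as smooth negative classes. Finally, it would be interesting to find the base for non-convex costs that are not separable, such as Schatten quasi-norms.

## Appendix A. Proof of Theorems for Stable Reweighting Search

We compare the sampling law with a one-parameter family of laws adapted to $x$. For $\tau\ge0$, define the probability measure $\sigma_\tau(dw)=e^{\tau^p-\tau w}\sigma(dw)$, and let $J_\tau:(0,1)\to(0,\infty)$ be its quantile function.

**Lemma 10.** *For each $U\in(0,1)$, the quantity $J_\tau(U)$ is nonincreasing in $\tau$, and $\tau J_\tau(U)$ is nondecreasing in $\tau$.*

**Proof.** For $\tau<\tau'$, the density $d\sigma_{\tau'}/d\sigma_\tau$ is decreasing. So $\sigma_{\tau'}$ is stochastically smaller than $\sigma_\tau$, which is the first claim.

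If $W_\tau$ has law $\sigma_\tau$, then
$$\mathbb E\,e^{-y\tau W_\tau}=\exp\bigl(-\tau^p((1+y)^p-1)\bigr)\qquad(y\ge0).$$
Define $\tau''$ by $\tau''^p=\tau'^p-\tau^p$. Then $\tau'W_{\tau'}$ has the law of an independent sum $\tau W_\tau+\tau''W_{\tau''}$. It is therefore stochastically larger than $\tau W_\tau$, which is the second claim. ∎

**Lemma 11.** *Let $\Phi:(0,T]\to[0,\infty)$ be nondecreasing with $\Phi(T)\le T-1$. Then $\theta-1\le\Phi(\theta)\le\theta$ for all $\theta$ in some subinterval of length 1.*

**Proof.** Let $S=\{\theta:\Phi(\theta)>\theta\}$ and $\theta_0=\sup(S\cup\{0\})$. Every $\theta'\in S$ satisfies $\theta'<\Phi(\theta')\le T-1$, so $\theta_0\le T-1$.

Now let $\theta\in(\theta_0,\theta_0+1)$. Since $\theta\notin S$, we have $\Phi(\theta)\le\theta$. Also $\Phi(\theta)\ge0$, and $\Phi(\theta)\ge\Phi(\theta')>\theta'$ for every $\theta'\in S$. Hence $\Phi(\theta)\ge\theta_0>\theta-1$. ∎

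**Proof of Theorem 3.** We may assume that $x\ge0$ and $\|x\|_p=1$. For $\theta>0$, put $\lambda=\theta^{1/p}$ and
$$Q_\theta(dw)=\prod_d\sigma_{\lambda x_d}(dw_d)=e^{\theta-\lambda\langle w,x\rangle}\,\sigma^{\otimes D}(dw).$$
Define
$$\Phi_\theta(w)=\theta\Bigl(\frac{\rho(w,x)}\gamma\Bigr)^p=\gamma^{-p}\bigl(\lambda\langle w,x\rangle\bigr)^p\,V(w)^{1-p}. \tag{4}$$
Thus $w$ captures $x$ exactly when $\Phi_\theta(w)\le\theta$.

*Change of measure.* By the weighted arithmetic–geometric mean inequality and $s(1-p)=p$,
$$\lambda\langle w,x\rangle+z(\gamma)V(w)=p\cdot\frac{\lambda\langle w,x\rangle}p+(1-p)\cdot\Bigl(\frac p\gamma\Bigr)^sV(w)\ \ge\ \Phi_\theta(w).$$
Consequently
$$\frac{d\nu_\gamma^{\otimes D}}{dQ_\theta}(w)=\beta^{-D}e^{z(\gamma)V(w)+\lambda\langle w,x\rangle-\theta}\ \ge\ \beta^{-D}e^{\Phi_\theta(w)-\theta}. \tag{5}$$
Let $E_\theta=\{w:\theta-1\le\Phi_\theta(w)\le\theta\}$. Every $w\in E_\theta$ captures $x$, so for every $\theta>0$
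$$\nu_\gamma^{\otimes D}\bigl(\rho(w,x)\le\gamma\bigr)\ \ge\ e^{-1}\beta^{-D}\,Q_\theta(E_\theta). \tag{6}$$

*The endpoint $\theta=T$.* Apply Eq. (5) with $\sqrt\gamma$ in place of $\gamma$. This multiplies $\Phi_\theta$ by $\gamma^{p/2}=e^{1/\kappa}\ge1+1/\kappa$. Integrating against $Q_T$ gives
$$\int e^{(1+1/\kappa)\Phi_T-T}\,dQ_T\le\beta(\sqrt\gamma)^D .$$
By Markov's inequality and Lemma 2(b),
$$Q_T(\Phi_T>T-1)\le\beta(\sqrt\gamma)^D\,e^{1-(T-1)/\kappa}\le e^{-1}. \tag{7}$$

*Crossing.* Let $U_1,\dots,U_D$ be independent and uniform on $(0,1)$. Set $W_d(\theta)=J_{\theta^{1/p}x_d}(U_d)$, so that $W(\theta)$ has law $Q_\theta$ for every $\theta$. By Lemma 10, both $\theta^{1/p}\langle W(\theta),x\rangle$ and $V(W(\theta))$ are nondecreasing in $\theta$. By Eq. (4), so is $\Phi(\theta)=\Phi_\theta(W(\theta))$.

By Eq. (7), this random function satisfies the hypothesis of Lemma 11 with probability at least $1-e^{-1}$. Fubini's theorem then gives
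$$\int_0^TQ_\theta(E_\theta)\,d\theta=\mathbb E\int_0^T\mathbf 1\{\theta-1\le\Phi(\theta)\le\theta\}\,d\theta\ \ge\ 1-e^{-1}.$$
Averaging Eq. (6) over $\theta\in(0,T]$, the capture probability is at least $e^{-1}(1-e^{-1})\beta^{-D}/T\ge\beta^{-D}/(5T)$. ∎

**Proof of Theorem 5.** Fix a negative instance $y$ with $\|y\|_p\le\min\{C^-,e^\zeta\,\mathrm{MAC}\}$. Since $\|\cdot\|_2\le\|\cdot\|_p$, we have $y\in K$. Since the origin is positive, $r<C^-$, and so $B(x^-,r)\subseteq K$.

Consider one iteration. By Theorem 3 and Lemma 2(c), the admissible vector $w$ $\gamma_0$-captures $y$ with probability at least
$$\frac{\beta(\gamma_0)^{-D}}{5T(\gamma_0)}\ge\frac{\beta^{-D}}{20eT}\ge\frac{\beta^{-D}}{55T}.$$
Given $w$, the call to Solve succeeds with probability at least $c_0$. Suppose that both events occur.

The capped weights $w'_d=\min\{w_d,h\}$ satisfy $V(w')\le1+Dh^{-s}\le1+Dh^{-p}=1+p\zeta$. Hence $V(w')^{1/s}\le e^\zeta$. Also $g(y)\le\sum_dw_d|y_d|\le\gamma_0\|y\|_p$. By Lemma 1, the negative instance $x$ returned by Solve satisfies
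$$\|x\|_p\le e^\zeta g(x)\le e^\zeta\bigl(g(y)+\zeta C^+\bigr)\le e^\zeta(\gamma_0e^\zeta+\zeta)\,\mathrm{MAC}\le\gamma_0e^{3\zeta}\,\mathrm{MAC}=\gamma\,\mathrm{MAC}.$$

The iterations are independent, so all of them fail with probability at most $e^{-2}<1/4$. Each one applies Lemma 4 with $R=2C^-$, $H=Dh$ and $\xi=\zeta C^+$. The logarithm in that lemma is then at most $\ln(8D^2h\Lambda^2/\zeta)=O(\ln\Lambda+p^{-1}\ln(3DT/p))$, which gives the query bound. ∎

## Appendix B. Proof of Lower Bounds

On $[0,\infty)$, let $m_0$ be the unit mass at $0$, and let
$$m_k(dx)=\frac{x^{sk-1}}{k!\,\Gamma(sk)}\,dx\qquad(k\ge1).$$
For an integer $n\ge0$, define a measure on the nonnegative orthant and a number by
$$\mu_n=\sum_{k_1+\dots+k_D=n}m_{k_1}\otimes\dots\otimes m_{k_D},\qquad b_n=\sum_{k_1+\dots+k_D=n}a_{k_1}\cdots a_{k_D}.$$
Both sums run over nonnegative integers. The measure is homogeneous: $\mu_n(cE)=c^{sn}\mu_n(E)$ for $c>0$.

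**Lemma 12.** *For $n\ge1$ and every admissible $w$,*
$$\frac{\mu_n\{x:\langle w,x\rangle\le1\}}{\mu_n\{x:\|x\|_p\le1\}}=\frac{a_n}{b_n}.$$

**Proof.** For all $k\ge0$ we have $\int e^{-w_dx}m_k(dx)=w_d^{-sk}/k!$. By Eq. (2), we also have $\int e^{-x^p}m_k(dx)=a_k$. The multinomial theorem and the definition of $b_n$ give
$$\int e^{-\langle w,x\rangle}d\mu_n=\frac{V(w)^n}{n!}=\frac1{n!},\qquad\int e^{-\|x\|_p^p}\,d\mu_n=b_n .$$
If $g\ge0$ is homogeneous of degree one and $c>0$, then
$$\int e^{-g^c}d\mu_n=\int_0^\infty e^{-y}\,\mu_n\{g\le y^{1/c}\}\,dy=\Gamma(1+sn/c)\,\mu_n\{g\le1\}.$$
Use this first with $g=\langle w,\cdot\rangle$ and $c=1$, and then with $g=\|\cdot\|_p$ and $c=p$. The numerator in the lemma is $1/(n!\,\Gamma(1+sn))$, and the denominator is $b_n/\Gamma(1+tn)$. ∎

**Proof of Theorem 6.** We may assume that $\beta^D>2T$, since otherwise there is nothing to prove. By Lemma 2(a), $\sum_nb_nz(\gamma)^n=\beta^D$. Moreover, $z(\gamma)=\gamma^{-s/2}z(\sqrt\gamma)\le e^{-1/\kappa}z(\sqrt\gamma)$. Lemma 2(b) therefore gives
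$$\sum_{n\ge T-1}b_nz(\gamma)^n\le e^{-(T-1)/\kappa}\beta(\sqrt\gamma)^D\le e^{-2}\le\tfrac12\beta^D .$$
At most $T$ indices remain, so some $n$ has $b_nz(\gamma)^n\ge\beta^D/(2T)>1$. Since $b_0=1$, this $n$ is at least 1.

Draw $X$ from the normalized restriction of $\mu_n$ to $\{\|x\|_p\le1\}$. The origin has no mass, so we can set $y=X/\|X\|_p$. By scale invariance, it suffices to consider admissible $w$. If such a $w$ captures $y$, then $\langle w,X\rangle\le\gamma\|X\|_p\le\gamma$. By homogeneity, Lemma 12 and Lemma 2(a), this has probability at most
$$\gamma^{sn}\,\frac{a_n}{b_n}=\frac{a_nz(1)^n}{b_nz(\gamma)^n}\le2T\beta^{-D}.\qquad∎$$

**Proof of Theorem 7.** Fix $\gamma'\in(\gamma,2\gamma]$, and draw $y$ from Theorem 6 applied to $\gamma'$. Define
$$K_0=\{x\ge0:\|x\|_p\ge\gamma'\},$$
$$K_y=\bigl\{x\ge0:\ \langle w,x\rangle\ge\min\{\gamma',\langle w,y\rangle\}\text{ for all admissible }w\bigr\}.$$

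The set $K_y$ is closed and convex. It contains $y$, and by Lemma 1 it contains $K_0$. Every $x\in K_y$ has $\langle w,x\rangle\ge1$ for all admissible $w$, and hence $\|x\|_p\ge1$. So the classifier with negative class $K_y$ has $\mathrm{MAC}=1$.

Each point of $B(x^-,r)$ has all coordinates at least $2\gamma D^{-1/p}$, and so lies in $K_0$. The classifier is therefore consistent with the stated input.

Fix the algorithm's random choices, and run it for at most $N$ queries with negative class $K_0$. List its queries and its output, if any. This list has at most $N+1$ points and does not depend on $y$. For each listed point $x^i$ that is nonnegative and outside $K_0$, use Lemma 1 to choose an admissible $w^i$ with $\langle w^i,x^i\rangle<\gamma'$. These choices also do not depend on $y$.

Suppose that no $w^i$ $\gamma'$-captures $y$. Then each such $x^i$ violates the constraint of $K_y$ indexed by $w^i$. Listed points with a negative coordinate lie in neither set, and listed points of $K_0$ lie in both. So $K_0$ and $K_y$ agree on the entire list, and the algorithm behaves identically on the two classes. Its output is then either outside $K_y$, or inside $K_0$ with cost at least $\gamma'>\gamma$. In neither case is it an $\epsilon$-IMAC for $K_y$.

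By Theorem 6 and a union bound, the algorithm succeeds with probability at most $2(N+1)\,T(\gamma')\,\beta(\gamma')^{-D}$ over $y$. Averaging over its random choices shows that $q$ obeys the same bound. Since $T$ and $\beta$ are continuous, letting $\gamma'\downarrow\gamma$ completes the proof. ∎
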